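# The Preference-based Teaching Dimension of Disjoint Unions of Strictly Convex Objects Is 2k + 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kirkpatrick, Ries, Simon and Zilles proved that disjoint unions of at most $k$ scaled and translated copies of a convex body $C\subset\mathbb R^d$ have preference-based teaching dimension (PBTD) between $k$ and $3k$. We determine the exact value for balls and all other strictly convex bodies: it is $2k+1$ whenever $d\ge2$ and $k\ge4$, and at most one of the examples is negative. For arbitrary convex bodies and $k\ge 4$, the PBTD lies between $2k+1$ and $3k-1$, and both ends are attained. The upper bound drops to $\lfloor 5k/2\rfloor$ unless $C$ is a polytope with at most $k$ vertices. As a consequence, the PBTD is not additive on direct sums, which answers a question of the same authors.

**Keywords:** preference-based teaching dimension, unions of convex bodies, Baire category, direct sums

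## 1. Introduction

A teacher who knows how a learner chooses among consistent hypotheses can get by with very few examples. The classical teaching model (Shinohara and Miyano, 1991; Goldman and Kearns, 1995) makes no use of such knowledge. Its examples must eliminate every other concept, so even a closed interval on the real line has no finite teaching set. In preference-based teaching (Gao et al., 2017a), the concepts are ordered in advance, and those ranked below the target need not be eliminated. The worst-case number of examples under the best order is the preference-based teaching dimension (PBTD).

Gao et al. (2017b) applied this model to unions of geometric objects. Their main result (Theorem 7) is that $3k$ examples suffice for disjoint unions of at most $k$ scaled and translated copies of any convex body, in any dimension. Each object receives two positive examples, which fix its position and size, and one negative example, which keeps it from absorbing its neighbors. Their lower bound is $k$ in general, including for balls, and $2k$ for cubes. We know of no later improvement of these bounds.

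We show that, for strictly convex bodies in dimension at least two, *one* negative example can serve the whole union. The resulting bound of $2k+1$ is exactly optimal for every $k\ge4$. In fact, no convex body admits a smaller value. The restriction on the dimension is necessary, since for intervals the exact value turns out to be $3k-1$. Without strict convexity, we obtain the upper bound $\lfloor 5k/2\rfloor$ for every body other than a polytope with at most $k$ vertices, and $3k-1$ for all bodies.

The upper bounds build on three devices of Gao et al. (2017b): lexicographic preferences, the nested family of objects that share a pole, and, from their Theorem 9, a second positive example close to the pole. What is new is the use of that closeness to schedule the learner's decisions. The hypotheses that must be excluded by negative examples then form a chain, and one point excludes them all.

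The lower bounds need a different tool. Finite subclasses do not even yield the correct value for a single ball (Gao et al., 2017b, Example 2). We give a Baire category argument that applies to arbitrary preference relations, with no regularity assumption. Combining the upper and lower bounds, we also settle the question, left open in Section 2 of that paper, of whether the PBTD is additive on direct sums.

## 2. Preliminaries

Let $\prec$ be a strict partial order on a concept class $\mathcal L$, where $L'\prec L$ means that $L$ is preferred. A set $T$ of labeled examples is a *teaching set* for $L$ if $L$ is consistent with $T$ and every concept $L'$ consistent with $T$ satisfies $L'\preceq L$. The number $\mathrm{PBTD}(\mathcal L)$ is the least $m$ such that, for some order, every concept has a teaching set of size at most $m$. Extending the order preserves teaching sets, so we may assume that it is linear. Passing to a subclass does not increase the PBTD.

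**Objects and Anchors.** Let $C\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. It is *strictly convex* if its boundary contains no segment. An *object* is a set $sC+u$ with $s\ge0$ and $u\in\mathbb R^d$. It is *non-degenerate* if $s>0$. The class $\mathcal L_k^C[\mathrm{disj}]$ consists of the unions of at most $k$ pairwise disjoint objects. These objects are the connected components of the union.

An *anchor* is a pair $a=(x_a,e_a)\in\mathbb R^d\times C$. Its *family* consists of the objects
$$A_a(s)=x_a+s(C-e_a),\qquad s\ge0 .$$
They all contain $x_a$ and increase with $s$. We call $a$ an anchor *of* a concept $L$ if $A_a(\sigma_a)$ is a component of $L$ for some $\sigma_a\ge0$. We denote this component by $B_a$.

**Protocols.** A *protocol* examines a non-empty concept in finitely many rounds. Each round has an *outcome* in a linearly ordered set. The rule that defines the outcome, the order on outcomes, and the decision to terminate depend only on the *history*, which is the sequence of earlier outcomes. The complete sequence of outcomes must determine the concept.

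Of two concepts, we prefer the one with the smaller outcome in the first round in which they differ. This is a linear order. The empty concept is preferred over all others and needs no examples. Tuples are always compared lexicographically, and anchors are ordered by their time of creation.

A sample $T$ *certifies* a round for $L$ if every concept that is consistent with $T$, and has the same history as $L$ before that round, has an outcome at least as large as that of $L$. Considering the first round in which two concepts differ gives the following.

**Lemma 1** *If $T$ is consistent with $L$, contains a positive example, and certifies every round for $L$, then $T$ is a teaching set for $L$.*

## 3. A Lower Bound Technique for Continuous Families

Fix a linear order on a class $\mathcal L$ over $\mathbb R^d$ and a finite teaching set $T(L)$ for each concept. The lower bound of Gao et al. (2017a) via finite subclasses considers the least preferred member of a finite family. We let such a family move continuously until its least preferred member is held in place by positive examples alone.

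Let $Z\subseteq\mathbb R^N$ be open, and let $K\subseteq\mathbb R^N$ be a closed convex cone with non-empty interior. Let $L_1,\dots,L_r:Z\to\mathcal L$ be maps with non-empty compact values. Assume that they are continuous in the Hausdorff metric, and that $L_j(z)\subseteq L_j(z')$ whenever $z'-z\in K$. Let $L(z)=L_{j(z)}(z)$ be the least preferred of $L_1(z),\dots,L_r(z)$, with $j(z)$ as small as possible.

Call $v\in K$ *slack at $z$* if, for all sufficiently small $\varepsilon>0$, the set $L_{j(z)}(z-\varepsilon v)$ is a proper subset of $L(z)$ that contains all positive examples of $T(L(z))$.

**Lemma 2** *For every $z_0\in Z$, there is a $z\in Z$ such that $z_0-z\in K$, $L(z)\preceq L(z_0)$, and no vector is slack at $z$.*

**Proof** We begin with two observations.

(i) If $v$ is slack at $z$, then $L(z-\varepsilon v)\preceq L(z)$ for small $\varepsilon>0$.

(ii) If $w\in K$ is sufficiently short, depending on $z$, then $L(z+w)\preceq L(z)$.

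In both cases, the value of $L_{j(z)}$ at the new parameter is consistent with $T(L(z))$. For (ii), note that the finitely many negative examples have positive distance from $L(z)$.

We use the following standard facts about faces of convex cones (Rockafellar, 1970, Section 18). Each point lies in the relative interior of exactly one face, which is the smallest face containing it. A face that contains the sum of two elements of the cone contains both. A proper face has smaller dimension.

A *cell* is a pair $(V,\Phi)$ such that $\Phi$ is a non-empty face of $K$, the set $V\subseteq Z$ is non-empty and relatively open in a translate of $\operatorname{span}\Phi$, and every vector that is slack at a point of $V$ belongs to $\Phi$. For instance, $(Z,K)$ is a cell.

*Claim. For every cell $(V,\Phi)$ and every $z\in V$, there is a cell $(V',\Psi)$ with $V'\subseteq V$ and $\Psi\subseteq\Phi$ such that all $z''\in V'$ satisfy $z-z''\in\operatorname{relint}\Psi$ and $L(z'')\preceq L(z)$.*

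To prove the claim, consider
$$P=\{z'\in V: z-z'\in\Phi,\ L(z')\preceq L(z)\},$$
which contains $z$. Choose $z'\in P$ so that the smallest face $\Psi$ containing $z-z'$ has maximum dimension. Put
$$V'=\{z'+w:w\in\operatorname{relint}\Psi,\ \|w\|<\rho\}.$$
For small $\rho>0$, every $z''\in V'$ satisfies $z-z''\in\operatorname{relint}\Psi$ and, by (ii), belongs to $P$.

Let $v$ be slack at $z''\in V'$. Then $v\in\Phi$, and (i) gives $z''-\varepsilon v\in P$ for small $\varepsilon>0$. The smallest face containing $(z-z'')+\varepsilon v$ contains both $\Psi$ and $v$. By maximality it equals $\Psi$. Thus $v\in\Psi$, and the claim follows.

Apply the claim to $(Z,K)$ and $z_0$. This gives a cell all of whose points $z$ satisfy $z_0-z\in K$ and $L(z)\preceq L(z_0)$. Among all cells with this property, choose $(V,\Phi)$ with $\dim\Phi$ minimum.

Let $Q_{j,n}$ be the set of $z\in V$ such that $j(z)=j$ and all negative examples of $T(L(z))$ have distance greater than $1/n$ from $L(z)$. These countably many sets cover $V$. By the Baire category theorem, some $Q=Q_{j,n}$ is dense in a non-empty relatively open set $U\subseteq V$. Shrink $U$ so that any two values of $L_j$ on $U$ have Hausdorff distance less than $1/n$.

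Choose $z\in Q\cap U$, and apply the claim to the cell $(U,\Phi)$ and $z$. By minimality, $\Psi=\Phi$. Hence $V'$ is relatively open in $U$ and contains some $z''\in Q$. Now $L(z)$ contains $L(z'')$ and avoids the negative examples of $T(L(z''))$. Therefore $L(z)\preceq L(z'')\preceq L(z)$, and so $L_j(z)=L_j(z'')$.

Finally, let $v\in\Phi$. Since $z-z''\in\operatorname{relint}\Phi$, we have
$$L_j(z'')\subseteq L_j(z-\varepsilon v)\subseteq L_j(z)$$
for small $\varepsilon>0$. The three sets are equal, so $v$ is not slack at $z$. Vectors outside $\Phi$ are not slack at $z$ by the definition of a cell. ■

## 4. Upper Bounds on the PBTD of Disjoint Unions

Our main upper bound is the following.

**Theorem 3** *Let $C$ be a strictly convex body in $\mathbb R^d$, where $d\ge2$. There is a preference relation on all finite disjoint unions of objects under which every union of $n$ objects can be taught with at most $2n$ positive examples and at most one negative example. In particular,*
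$$\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])\le2k+1 .$$

The protocol used in the proof encloses components in objects called *regions*. A region may be a true component, or it may hide several smaller ones. The protocol postpones this question for as long as it can. When it must look inside a region, it chooses the one in which the first foreign point on a certain boundary arc comes latest. On each true component, the teacher places the second positive example very early on this arc. A hypothesis that splits such a component therefore cannot make the protocol look inside it ahead of turn.

**Proof** We first set up the geometry, then describe the protocol, and finally construct the teaching sets.

*Probes.* For a unit vector $\nu$, let $e(\nu)$ be the point of $C$ that maximizes $\langle\nu,\cdot\rangle$. It is unique by strict convexity, and hence continuous in $\nu$.

Suppose that a component $B$ of $L$ meets a closed Euclidean ball $D$ of positive radius in a point $p$, but misses its interior. Let $\nu$ be the unit vector from $p$ towards the center of $D$. By convexity, $p$ maximizes $\langle\nu,\cdot\rangle$ on $B$. Hence $(p,e(\nu))$ is an anchor of $L$ with component $B$. We call it the anchor *defined by $p$ and $D$*.

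Every anchor $a$ in this proof has $e_a=e(\nu)$ for some $\nu$. Fix a continuous path $\nu_a(\theta)$, $0\le\theta\le1$, of unit vectors with
$$e(\nu_a(0))=e_a,\qquad e(\nu_a(\theta))\ne e_a\quad\text{for }\theta>0 .$$
To obtain one, take a path from $\nu$ to $-\nu$ on the unit sphere, which exists since $d\ge2$. Keep the part from the last time at which the maximizer is $e_a$.

For $s\ge0$, put
$$m_a(s,\theta)=x_a+s\bigl(e(\nu_a(\theta))-e_a\bigr).$$
The *probe* $D_a(s,\theta)$ is the closed ball of radius $\theta$ centered at $m_a(s,\theta)+\theta\nu_a(\theta)$. We call $m_a(s,\theta)$ its *tip*. Thus $D_a(s,0)=\{x_a\}$. For $\theta>0$, we have $\langle\nu_a(\theta),e(\nu_a(\theta))-e_a\rangle>0$. Comparing values of $\langle\nu_a(\theta),\cdot\rangle$ therefore gives
$$D_a(s,\theta)\cap A_a(\sigma)=\begin{cases}\emptyset&\text{if }\sigma<s,\\ \{m_a(s,\theta)\}&\text{if }\sigma=s.\end{cases}\tag{1}$$

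*The state of the protocol.* The protocol maintains a finite set of anchors, each either *active* or *parked*. A parked anchor $a$ carries numbers $r_a\ge0$ and $\delta_a\in(0,1]$. They define its *region* and its *arc*,
$$F_a=A_a(r_a),\qquad M_a=\{m_a(r_a,\theta):0\le\theta\le\delta_a\}.$$
For an active anchor, put $M_a=\{x_a\}$. The state, and every auxiliary choice made below, depends only on the history. On input $L$, we maintain three invariants.

- **(I1)** The anchors are anchors of $L$, and their components are distinct.
- **(I2)** If $a$ is parked, then $B_a\subseteq F_a$, and $F_a\cap M_b=\emptyset$ for all $b\ne a$.
- **(I3)** If $a$ is parked, then $L$ misses the interior of $D_a(r_a,\theta)$ for all $\theta\in(0,\delta_a]$, and contains the tip of at least one of these probes.

They imply
$$B_b\cap M_a=\emptyset\qquad\text{for all }b\ne a.\tag{2}$$
Indeed, $x_a\notin B_b$ by (I1). Suppose that $a$ is parked and $B_b$ contains $p=m_a(r_a,\theta)$ with $0<\theta\le\delta_a$. By (I3), both $B_b$ and $F_a$ belong to the family of $(p,e(\nu_a(\theta)))$, so one contains the other. This contradicts $x_a\in F_a\setminus B_b$ and $x_b\in B_b\setminus F_a$.

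*The initial round.* The outcome is the largest pair $(\|p\|,p)$ with $p\in L$. Call this point $p_0$. Create the active anchor $(p_0,e(\nu))$, where $\nu=p_0/\|p_0\|$, or $\nu$ is a fixed unit vector if $p_0=0$. The invariants hold. The number $S=1+2\|p_0\|/\operatorname{diam}C$ exceeds the scaling factor of every component.

*Shrinking rounds.* Such a round takes place whenever some anchor is active. For active $a$, put
$$s_a=\sup\{s\in[0,S]:A_a(s)\cap M_b=\emptyset\text{ for all }b\ne a\}.$$
By (2) and compactness, $s_a>\sigma_a$. Choose a continuous function $\delta:[0,1]\to[0,1]$ that vanishes exactly at $1$ and has the following property.

> $(*)$ If $t<1$, $a$ is active and $0\le\theta\le\delta(t)$, then $D_a(ts_a,\theta)$ misses every region, and misses $A_b(ts_b)$ for every active $b\ne a$.

To construct $\delta$, let $\eta(t)$ be the minimum of $1$ and all distances from an active $x_a$ to the sets that its probes must miss. This function is continuous. It is positive for $t<1$ by (I2) and the definition of $s_b$. The probe $D_a(ts_a,\theta)$ lies within distance
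$$\omega(\theta)=2\theta+S\max_b\max_{\theta'\le\theta}\|e(\nu_b(\theta'))-e_b\|$$
of $x_a$. The function $\omega$ is continuous and strictly increasing, with $\omega(0)=0$ and $\omega(1)\ge2$. So we may take $\delta(t)=\omega^{-1}((1-t)\eta(t)/2)$.

A *contact* at time $t\in[0,1)$ is a tuple $(t,a,\theta,p)$ with $a$ active, $0<\theta\le\delta(t)$ and $p\in L\cap D_a(ts_a,\theta)$. Its *label* is $(t,1,a)$ if $p$ is the tip of the probe, and $(t,0,a,\theta,p)$ otherwise. The outcome of the round is the largest label.

We check that a largest label exists. Let $t_0<1$ be the maximum of $\sigma_a/s_a$ over the active anchors. By (1), there is a contact at time $t_0$. By (1) and $(*)$, a probe at time $t\in[t_0,1)$ with $\theta>0$ can meet a component that has an anchor only if $t=t_0$, and then only in its tip.

Let $R$ be the union of the components without an anchor. The tuples $(t,a,\theta,p)$ with $a$ active and
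$$t_0\le t\le1,\qquad0\le\theta\le\delta(t),\qquad p\in R\cap D_a(ts_a,\theta)$$
form a compact set. None has $\theta=0$, because $x_a\notin R$, so all of them are contacts. Hence there is a largest contact time $t^*\in[t_0,1)$. Either some contact at time $t^*$ is at a tip, or all contacts at that time belong to this compact set. In both cases, a largest label exists.

Moreover, $L$ misses the interior of every probe at time $t^*$. An interior point of $D_a(t^*s_a,\theta)$ belongs to $D_a(ts_a,\min\{\theta,\delta(t)\})$ for $t$ slightly larger than $t^*$, so it cannot be in $L$.

The state is updated as follows.

- On outcome $(t^*,1,a)$, park $a$ with $r_a=t^*s_a$ and $\delta_a=\delta(t^*)$. Since $t_0\le t^*<1$, the new region contains $B_a$ and misses all $M_b$ with $b\ne a$. The new arc misses the other regions by $(*)$. We have just verified (I3).
- On outcome $(t^*,0,a,\theta,p)$, add the active anchor defined by $p$ and $D_a(t^*s_a,\theta)$. Here $p\in R$, and $p$ lies in no region by $(*)$.

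Both updates preserve the invariants.

*Decision rounds.* Such a round takes place whenever all anchors are parked. Let $H$ be the union of the regions. Call $a$ *full* if $B_a=F_a$, and *split* otherwise. This distinction depends on $L$ and is not part of the state. There are three cases.

**Explore.** *The regions are pairwise disjoint and $L\not\subseteq H$.*

The open set $\mathbb R^d\setminus H$ is path-connected. Indeed, a segment between two of its points can be rerouted along the boundaries of small disjoint convex neighborhoods of the regions, and these boundaries are path-connected since $d\ge2$.

Choose a continuous family of closed balls $E(\tau)$, $\tau\ge0$, of positive radii, whose union is $\mathbb R^d\setminus H$ and such that $E(0)$ misses $\{x:\|x\|\le\|p_0\|\}$. To obtain it, cover $\mathbb R^d\setminus H$ by a sequence of closed balls contained in it. Pass from each ball to the next by shrinking, moving along a path, and expanding.

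The outcome is the largest pair $(-\tau,p)$ with $p\in L\cap E(\tau)$. Since $\tau>0$ is the first time of intersection, $L$ misses the interior of $E(\tau)$. Add the active anchor defined by $p$ and $E(\tau)$. The invariants are preserved because $p\notin H$.

**Reopen.** *The first case does not apply, and some anchor is split.*

For split $a$, let $\theta_a$ be the least $\theta\in(0,\delta_a]$ with $m_a(r_a,\theta)\in L$. Such values exist by (I3). By (1), they are exactly the $\theta\in[0,\delta_a]$ whose tip lies in the compact set $L\setminus B_a$, so there is a least one.

The outcome is the *smallest* pair $(-\theta_a,a)$ over all split $a$. For this $a$, add the active anchor defined by $m_a(r_a,\theta_a)$ and $D_a(r_a,\theta_a)$. Then make $a$ active again, discarding its region. By (1) and (2), the new anchor belongs to a component that had none. Its point lies on the former arc of $a$, and hence in no remaining region. So the invariants are preserved.

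**Halt.** *Neither case applies.*

All anchors are full, so the regions are distinct components of $L$ and are pairwise disjoint. Since the first case does not apply, $L=H$. The protocol terminates, and its outcomes determine $L$.

In a decision round, Halt is the smallest outcome, and all Reopen outcomes are smaller than all Explore outcomes.

Every round other than the last either adds an anchor or reduces the number of active anchors. By (I1), the protocol therefore terminates.

*The teaching set.* Run the protocol on a target $L$ with $n$ components. Choose $\theta^*>0$ smaller than every $\delta_a$ in the final state, and smaller than every $\theta_a$ that occurs in a Reopen outcome of this run. The positive examples of $T$ are
$$x_a\quad\text{and}\quad m_a(r_a,\theta^*)$$
for the $n$ anchors of the final state. They have the following property.

> $(**)$ Whenever an anchor $a$ is parked during the run, $T$ contains the positive example $m_a(r_a,\theta)$, where $\theta=\theta^*$ if $a$ is full and $\theta=\theta_a$ if $a$ is split. In both cases $0<\theta\le\delta_a$.

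Indeed, a full anchor stays parked, with the same data, until the end. A split anchor keeps its data until it is reopened, which must happen before the protocol halts. At that moment, $m_a(r_a,\theta_a)$ becomes the point of a new anchor.

Call a Reopen round $i$ of this run *critical* if some concept has the same history before round $i$ and halts in it. That concept is the union $H_i$ of the current regions, and these regions are pairwise disjoint. Hence every concept with this history and a Reopen outcome is a proper subset of $H_i$.

This applies to $L$. It also applies to $H_j$ for each later critical round $j$, because $H_j$ has the same outcomes as $L$ before round $j$. The sets $H_i$ therefore form a decreasing chain of proper supersets of $L$. If there is a critical round, take the last one, say $j$, and add a point of $H_j\setminus L$ to $T$ as a negative example. This example excludes every $H_i$.

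*Certification.* Let $L'$ be consistent with $T$ and have the same history as $L$ before some round.

In the initial round, in an Explore round of $L$, and in a shrinking round that creates an anchor, the outcome of $L$ is a maximum witnessed by the new anchor point. This point belongs to $L'$, so the outcome of $L'$ is at least as large. In a shrinking round that parks an anchor, $(**)$ shows that $L'$ has a contact with the same label. Halt needs no certificate, as it is the smallest outcome.

Finally, suppose that $L$ has the Reopen outcome $(-\theta_a,a)$. The negative example prevents $L'$ from halting, and every Explore outcome is larger. So assume that $L'$ has a Reopen outcome $(-\theta'_b,b)$.

- If $b$ is full for $L$, then $(**)$ gives $\theta'_b\le\theta^*<\theta_a$.
- If $b$ is split for $L$, then $(**)$ gives $\theta'_b\le\theta_b$, and so $(-\theta'_b,b)\ge(-\theta_b,b)\ge(-\theta_a,a)$.

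In both cases, the outcome of $L'$ is at least that of $L$. Lemma 1 completes the proof. ■

**Remark 4** The negative example is essential for a linear bound. If all teaching sets are positive, then a concept must be preferred over each of its proper supersets, as in the weak spanning bound of Gao et al. (2017a). Consider a target with $n\le k$ non-degenerate components. A component containing at most $k-n+1$ examples could be replaced by singletons at those examples. Hence $n(k-n+2)$ examples are needed, which is $\lfloor(k+2)^2/4\rfloor$ for $n=\lfloor k/2\rfloor+1$.

Without strict convexity, a point of contact with a ball need not determine an anchor. Half of the negative examples can still be saved for most bodies.

**Theorem 5** *Let $C$ be a convex body in $\mathbb R^d$.*

1. *If $C$ is not a polytope with at most $k$ vertices, then $\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])\le\lfloor5k/2\rfloor$. In particular, this holds for every $C$ when $d\ge k$.*
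2. *In all cases, $\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])\le3k-1$.*

Appendix A contains the proof.

## 5. Lower Bounds on the PBTD of Disjoint Unions

We now use Lemma 2 to show that no convex body does better than the bound of Theorem 3 when $k\ge4$.

**Theorem 6** *For every convex body $C$ in $\mathbb R^d$, the PBTD of $\mathcal L_k^C[\mathrm{disj}]$ is at least $2k$. If $k\ge4$, it is at least $2k+1$. The same bounds hold for the subclass of concepts contained in any given non-empty open set $W$.*

**Proof** Fix a linear order and finite teaching sets $T(L)$. We first show the following.

> $(\dagger)$ For each concept $L'$ with $k$ non-degenerate components, there is a concept $L''\subseteq L'$ such that $L''\preceq L'$ and $T(L'')$ contains at least $2k$ positive examples.

Represent the object $sC+u$ by $(s,u)$. Let $Z$ be the open set of $k$-tuples of pairwise disjoint non-degenerate objects in $W$. Let $K$ be the product of $k$ copies of the cone
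$$\{(s,u):s\ge0,\ 0\in sC+u\}.$$
Since $(s+s')C=sC+s'C$ for $s,s'\ge0$, adding an element of this cone enlarges an object. Apply Lemma 2 to the single map that sends a tuple to its union, with $z_0$ representing $L'$. We obtain $L''=L(z)\subseteq L'$ with $L''\preceq L'$.

Suppose that a component $sC+u$ of $L''$ contains at most one positive example. Choose $c\in C$ so that $sc+u$ is this example, or arbitrarily if there is none. For $0<\varepsilon<s$, the object $(s-\varepsilon)C+u+\varepsilon c$ is a proper subset of the component and still contains $sc+u$. So the vector with entry $(1,-c)$ for this component, and zero elsewhere, is slack at $z$. This contradiction proves $(\dagger)$, and with it the bound $2k$.

Now let $k\ge4$, and suppose that all teaching sets have size at most $2k$. Take a concept $L$ with $k-1$ non-degenerate components. Since $3(k-1)>2k$, some component $B$ contains at most two positive examples of $T(L)$. Choose distinct points $p,q\in B$ that include these examples. Replace $B$ by the objects $p+\varepsilon(B-p)$ and $q+\varepsilon(B-q)$, which are disjoint for small $\varepsilon>0$.

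The resulting concept $L'\subsetneq L$ is consistent with $T(L)$, so $L'\prec L$. Take $L''$ from $(\dagger)$. Its teaching set has no room for a negative example, so $L$ is consistent with it. This yields the contradiction $L\preceq L''\preceq L'\prec L$. ■

**Corollary 7** *If $C$ is a strictly convex body in $\mathbb R^d$, $d\ge2$ and $k\ge4$, then*
$$\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])=2k+1 .$$

On the line, negative examples cannot be shared, and the second bound of Theorem 5 is attained.

**Theorem 8** *If $d=1$, then $\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])=3k-1$ for every $k\ge1$.*

**Proof** By Theorem 5, it suffices to prove the lower bound. Fix a linear order and teaching sets of size at most $m$, and put $n=m+k$. Let $Z$ consist of the vectors $z=(a_0,b_0,\dots,a_n,b_n)$ with strictly increasing entries. Let $K$ be the orthant in which the $a$-coordinates are non-positive and the $b$-coordinates are non-negative.

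Define the gaps $G_i=(b_{i-1},a_i)$ for $1\le i\le n$. For each $J\subseteq\{1,\dots,n\}$ of size $k-1$, put
$$L_J(z)=[a_0,b_n]\setminus\bigcup_{i\in J}G_i .$$
Apply Lemma 2 to these maps. Let $L=L_J(z)$ be the least preferred member at the resulting point $z$. Each of the $2k$ endpoints of $L$ is a positive example in $T(L)$, since otherwise the corresponding signed coordinate vector would be slack.

There are $m+1$ gaps with index outside $J$, so one of them, say $G_{i'}$, contains no example. Suppose that some $G_i$ with $i\in J$ also contains no example. Replacing $i$ by $i'$ in $J$ gives a different member of the family that is consistent with $T(L)$. It is less preferred than $L$, a contradiction. Hence each of the $k-1$ gaps of $L$ contains a negative example, and $m\ge3k-1$. ■

For classes over disjoint domains, the *direct sum* is $\mathcal L_1\oplus\mathcal L_2=\{L_1\cup L_2:L_1\in\mathcal L_1,\ L_2\in\mathcal L_2\}$. Gao et al. (2017b) observed that the PBTD is sub-additive on direct sums, and asked whether it is additive.

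**Corollary 9** *There are classes with $\mathrm{PBTD}(\mathcal L_1)=\mathrm{PBTD}(\mathcal L_2)=9$ and $\mathrm{PBTD}(\mathcal L_1\oplus\mathcal L_2)\le17$.*

**Proof** Let $W_1,W_2$ be disjoint open half-planes. Let $\mathcal L_i$, over the domain $W_i$, consist of the disjoint unions of at most four closed discs in $W_i$. By Theorems 3 and 6, each class has PBTD $9$. Their direct sum consists of disjoint unions of at most eight discs, so Theorem 3 gives the bound $17$. In each use of Theorem 3, a negative example outside the domain excludes no concept and can be dropped. ■

## 6. Summary

Table 1 compares our bounds with those of Gao et al. (2017b).

| Body $C$ | Earlier bounds | New bounds |
|---|---|---|
| Ball or other strictly convex body, $d\ge2$ | $k$ to $3k$ | exactly $2k+1$ (Corollary 7) |
| Interval, $d=1$ | $2k$ to $3k-1$ | exactly $3k-1$ (Theorem 8) |
| Non-polytope, or polytope with more than $k$ vertices | $k$ ($2k$ for cubes) to $3k$ | $2k+1$ to $\lfloor5k/2\rfloor$ (Theorems 5, 6) |
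| Any convex body | $k$ to $3k$ | $2k+1$ to $3k-1$, both attained |

*Table 1: Bounds on $\mathrm{PBTD}(\mathcal L_k^C[\mathrm{disj}])$ for $k\ge4$.*

The exact value remains open for bodies that are not strictly convex. In particular, for a fixed polytope of dimension at least two, we do not know whether the leading constant $3$ can be lowered.

## Appendix A. Proof of Theorem 5

A point $e\in C$ is *exposed* by a vector $u$ if it is the unique maximizer of $\langle u,\cdot\rangle$ on $C$. In that case, if $p$ maximizes $\langle u,\cdot\rangle$ on a component, then $(p,e)$ is an anchor for that component.

By Straszewicz's theorem, the exposed points of $C$ are dense in its extreme points (Rockafellar, 1970, Theorem 18.6). Hence $C$ is the closed convex hull of its exposed points. So $C$ has at least two exposed points, and at least $k+1$ under the hypothesis of part 1.

**Part 1.** Fix $k+1$ exposed points and a vector exposing each. The protocol maintains a set of *finished* components, known exactly, and a list of anchors of distinct unfinished components. Two kinds of round alternate.

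*Support round.* If all components are finished, halt. This is the smallest outcome. Otherwise, let $e$ be the first of the fixed points that differs from $e_a$ for every listed anchor $a$. It exists because at most $k$ anchors are listed. Let $u$ be its exposing vector. The outcome is the largest pair $(\langle u,p\rangle,p)$ with $p$ in an unfinished component. Put $b=(p,e)$.

*Matching round.* If $p\in B_a$ for a listed anchor $a$, the outcome is $a$. The equation $p=x_a+\sigma_a(e-e_a)$ then determines $B_a$. Declare this component finished, and remove $a$ from the list. Otherwise, the outcome is New, and $b$ is added to the list. New is the largest outcome.

Each component is found in exactly two support rounds. So the protocol terminates and determines the concept. For a target $L$ with $n$ components, take the at most $2n$ points $p$ as positive examples. They certify all support rounds.

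In a matching round, call $a$ *viable* if some concept with the same history has outcome $a$. Every such concept has the component
$$F=A_a(s)=A_b(s),\qquad\text{where }p=x_a+s(e-e_a).$$
In that concept, all anchors listed so far, including those since removed, belong to distinct components. Therefore
$$x_c\notin F\quad\text{for every previously listed anchor }c\ne a.\tag{3}$$
At most one anchor is viable. Two viable anchors would give two sets in the family of $b$, and the larger would violate (3).

A matching round is thus automatically certified unless the target's outcome is New and some $a$ is viable. Call such a round a *conflict* between $a$ and $b$, with set $F$. Any negative example in $F$ certifies it. One is available, since $F$ is connected and meets two components of $L$.

Suppose that a later conflict, with set $F'$, involves an anchor $c\in\{a,b\}$. Then $c$ is the viable anchor of that conflict, and both $F$ and $F'$ belong to its family. By (3), $F'$ misses the point of the other anchor in $\{a,b\}$, whereas $F$ contains it. Hence $F'\subseteq F$.

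It therefore suffices to give a negative example for each conflict that shares no anchor with a later conflict. By backward induction, the set of every conflict then contains one of these examples. The chosen conflicts involve pairwise disjoint pairs of the $n$ listed anchors, so there are at most $\lfloor n/2\rfloor$ of them. Lemma 1 gives a teaching set of size at most $2n+\lfloor n/2\rfloor\le\lfloor5k/2\rfloor$.

**Part 2.** We use the strategy of Gao et al. (2017b, Theorem 7), arranged so that its last negative example is not needed. Let $e\ne e'$ be exposed by $u$ and $u'$, respectively.

In each round of the first phase, the outcome is the largest pair $(\langle u,p\rangle,p)$ with $p$ in a component that has no anchor yet, and $(p,e)$ becomes an anchor. If there is no such component, the phase ends. This is the smallest outcome. Index the anchors by $1,\dots,n$. The outcomes of the second phase are $\sigma_n,\sigma_{n-1},\dots,\sigma_1$, in this order.

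The positive examples are $x_i$ and $y_i=x_i+\sigma_i(e'-e)$ for $i\le n$. Choose $\varepsilon>0$ so small that each $A_i(\sigma_i+\varepsilon)$ misses all other components of $L$. For each $i<n$, add a negative example in $A_i(\sigma_i+\varepsilon)\setminus B_i$.

If a consistent concept has anchor $i<n$, then its corresponding component lies in $A_i(\sigma_i+\varepsilon)$, and so misses every $B_j$ with $j\ne i$. Hence $x_j$ certifies round $j$ of the first phase.

Now consider the round with outcome $\sigma_j$, and a consistent concept with the same history. It has exactly $n$ components. Those of index greater than $j$ coincide with the components of $L$, and those of smaller index miss $B_j$. So $y_j$ belongs to its component $A_j(s)$. Comparing values of $\langle u',\cdot\rangle$ gives $s\ge\sigma_j$.

All rounds are thus certified by at most $3n-1$ examples, and Lemma 1 applies. ■
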